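# Order Barriers for Incremental Policy Gradient Methods in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that meets $N$ tabular reinforcement learning tasks one at a time. The tasks share unknown dynamics and are visited equally often. At each of $K$ visits, the agent may compute $m$ exact $Q$-functions of the current task. For $m=1$, Bai and Doan (2024) gave a rate $\tilde{\mathcal O}(K^{-1/2})$ for incremental policy mirror descent. We determine how far this exponent can be improved by bounds that do not depend on the numbers of tasks and states.

If the $Q$-functions are combined by a fixed table of coefficients, the best rate over step sizes chosen in advance is $\Theta(K^{-p/(p+1)})$, where $p$ is the Runge–Kutta order of the table. Thus an extragradient step does not improve the exponent, a midpoint step does, and five evaluations per visit are no better than four. For arbitrary randomized algorithms in exact arithmetic, the best rate is $\Theta(K^{-1/2})$ for $m=1$ and $\Theta(K^{-1})$ for every fixed $m\ge2$. We also give a deterministic method with rate $\mathcal O(K^{-1+2^{-m}})$.

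**Keywords:** Multi-Task Reinforcement Learning, Policy Mirror Descent, Lower Bounds, Runge–Kutta Methods

## 1 Introduction

Multi-task reinforcement learning seeks one policy that performs well on average over many tasks. A full policy gradient step requires a policy evaluation in each of them, which is costly when the tasks are numerous and impossible when they are available only one after another. Bai and Doan (2024) therefore proposed incremental policy mirror descent (IPMD), which updates the policy after evaluating a single task.

For the average objective, their bound has order $\tau(1-\gamma)^{-4}K^{-1/2}\log K$, where $\gamma$ is the discount factor and $\tau\ge N$ bounds the time between visits to a task. They leave open whether a faster rate is possible. When $N$ is fixed and many passes are allowed, one can freeze the policy during each pass and recover the full gradient method. We study the question when this is not an option: which rates hold uniformly in $N$, and hence already after one pass?

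**Contribution:** We allow $m$ exact evaluations per visit and assume shared dynamics and equal visit counts. The table lists the exponent of $1/K$ in the error of the final policy, uniformly in the numbers of tasks and states. The discount factor and the number of actions, at least three, are fixed.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Fixed coefficients, preset step sizes (optimal) | 1/2 | 2/3 | 3/4 | 4/5 | 4/5 | 5/6 | 6/7 | 6/7 |
| All randomized algorithms (optimal) | 1/2 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| A deterministic algorithm (attained) | 1/2 | 3/4 | 7/8 | 15/16 | 31/32 | 63/64 | 127/128 | 255/256 |

Our main construction is the lower bound in the first row. It turns a violated Runge–Kutta order condition into three tasks on which the method returns to its suboptimal initial policy after every cycle. We do not know whether the third row is optimal among deterministic algorithms for $m\ge2$.

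### 1.1 Related Works

For one task, exact policy mirror descent can converge linearly (Lan, 2023; Xiao, 2022), and Johnson et al. (2023) identify its optimal rate. These results need the $Q$-function of the whole objective. For changing rewards, Even-Dar et al. (2009) prove $\mathcal O(\sqrt K)$ regret. That guarantee concerns the sequence of policies played, while we require one final policy.

Our upper bounds build on the link between natural policy gradient and entropy regularization (Neu et al., 2017; Geist et al., 2019). The closest result is that of Müller and Cayci (2024), who show that the continuous-time method traces the entropy-regularized optimal policies. Lemma 1 is an approximate form of this property. Li and Tsuchiya (2026) use regularized $Q$-functions in adversarial problems and interpret them as evaluating a statewise correction along with the reward. They compute these from a known or estimated transition kernel. Our Algorithm 2 obtains a similar correction from two ordinary $Q$-functions.

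Incremental gradient methods have been viewed as splitting schemes (Merkulov and Oseledets, 2020; Shaw and Whalley, 2025). In general, the splitting error remains however accurately each component is integrated (Franzese et al., 2021). In our setting this error is absent. Zhang et al. (2018) prove order-dependent upper bounds for Runge–Kutta methods in convex optimization, and Kerimkulov et al. (2023) test such methods numerically on a single regularized task. We know of no earlier result in which the order determines the exact rate of a policy gradient method.

## 2 Multi-Task Reinforcement Learning

Task $i$ is a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r^i,\gamma)$ with $\gamma\in(0,1)$ and rewards in $[-1,1]$. Passing to rewards in $[0,1]$ only rescales errors and step sizes. Let $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$, and let $\|\cdot\|$ be the maximum norm. We treat the kernel and the policies as operators:
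$$(PV)(s,a)=\sum_{s'}P(s'\mid s,a)V(s'),\qquad(\pi Q)(s)=\sum_a\pi(a\mid s)Q(s,a).$$
The value functions of a reward $r$ satisfy
$$Q^r_\pi=r+\gamma P\pi Q^r_\pi,\qquad V^r_\pi=\pi Q^r_\pi.\tag{1}$$
They are linear in $r$ and bounded by $H\|r\|$. With $\bar r=\frac1N\sum_ir^i$, and a star denoting optimal values, the error of a policy is
$$\mathcal E(\pi)=\|V^{\bar r}_\star-V^{\bar r}_\pi\|.$$

The agent knows neither $P$ nor the rewards. At visit $k=0,\dots,K-1$ it has access to one task, whose reward we call $r_k$. An *evaluation* submits a policy $\pi$ and returns $Q^{r_k}_\pi$ exactly.

**Assumption 1** *The order of visits is fixed in advance, and each task is visited $K/N$ times.*

Bai and Doan assume only that every task appears in every window of length $\tau$, but some balance is needed. Suppose one action beats another by $2/3$ in task 1 and loses by $1$ in task 2. Under the order $1,1,2,1,1,2,\dots$, IPMD with their step sizes converges to the worse action.

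Their criterion averages the value gap over the stationary distribution of an optimal policy. After division by $N$, it is at most $\mathcal E$. Our lower bounds also transfer to it, because each is witnessed at one marked state $s_0$. Build the instance with discount $\gamma/2$, and then use the kernel $\frac12P+\frac12\delta_{s_0}$ with discount $\gamma$. This adds $\frac{\gamma H}2V_\pi(s_0)$ to every entry of $Q_\pi$. It reveals nothing new, preserves the policies of Algorithm 1 below, and does not reduce any gap. Every stationary distribution now gives $s_0$ mass at least $1/2$.

Finally, for $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$ we write
$$\pi_\theta(a\mid s)\propto e^{\theta(s,a)},\qquad L(\theta)(s)=\log\Big(\frac1A\sum_ae^{\theta(s,a)}\Big).$$
The derivative of $L$ at $\theta$ is the operator $\pi_\theta$, and $\pi_0$ is the uniform policy.

## 3 Multi-Stage Incremental Policy Mirror Descent

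In these coordinates IPMD reads $\theta_{k+1}=\theta_k+\alpha_kQ^{r_k}_{\pi_{\theta_k}}$. A *table* consists of real numbers $(\beta_{jl})_{l<j\le m}$ and $(b_j)_{j\le m}$ with $\sum_jb_j=1$. Each table extends IPMD as follows.

> **Algorithm 1** Multi-Stage IPMD
>
> **Input:** a table, step sizes $\alpha_k\ge0$, and $\theta_0=0$. For $k=0,\dots,K-1$:
>
> 1. For $j=1,\dots,m$, set $\theta^j=\theta_k+\alpha_k\sum_{l<j}\beta_{jl}Q_l$ and evaluate $Q_j=Q^{r_k}_{\pi_{\theta^j}}$.
> 2. Set $\theta_{k+1}=\theta_k+\alpha_k\sum_jb_jQ_j$.

The update depends on $\alpha_k$ and $r_k$ only through their product, so we write $\theta_{k+1}=\Psi_{\alpha_kr_k}(\theta_k)$. It is an explicit Runge–Kutta step for
$$\dot\theta=Q^r_{\pi_\theta}\tag{2}$$
with $r=r_k$. The *order* of the table is the largest $p$ such that one step of length $h$ has error $\mathcal O(h^{p+1})$ for every smooth differential equation. Always $1\le p\le m$.

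We now state five lemmas, whose proofs are in the Appendix. The first reduces optimization to controlling the *residual* $L(\theta)-U$. The second bounds the change of the residual in one visit.

**Lemma 1** *If $\theta=T\bar r+\gamma PU$ with $T>0$ and $U\in\mathbb R^{\mathcal S}$, then*
$$\mathcal E(\pi_\theta)\le \frac HT\big(\log A+2\|L(\theta)-U\|\big).$$

**Lemma 2** *For a table of order $p$, let $B=16\max\{\sum_j|b_j|,\max_j\sum_l|\beta_{jl}|\}$. Suppose $\|r\|\le1$ and $0\le B\alpha H^2\le1$. Then $\theta^+=\Psi_{\alpha r}(\theta)$ satisfies $\theta^+-\theta=\alpha r+\gamma Pu$ for some $u$ with*
$$\|L(\theta^+)-L(\theta)-u\|\le H^{-2}(B\alpha H^2)^{p+1}.$$

Our hard instances for Algorithm 1 are *gate networks*. Such a network is specified by an ordered set of gates, rewards $\rho_g$, and a strictly lower triangular matrix $W$ whose absolute row sums are at most $\gamma$.

- Gate $g$ is a state. Action 1 is "off" and has reward $0$. Actions 2 and 3 are identical "on" actions with reward $\rho_g$.
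- Each gate has a twin state $\bar g$, all of whose actions copy the off action of $g$.
- If $W_{gg'}>0$, then with probability $|W_{gg'}|/\gamma$ the on actions of $g$ lead to $g'$ and its off action leads to $\bar g'$. If $W_{gg'}<0$, these destinations are swapped.
- All remaining probability goes to an absorbing state with reward $0$, called the sink.

The updates keep $\theta(g,2)=\theta(g,3)$. Put $x_g=\theta(g,2)-\theta(g,1)$, $q_g=Q_{\pi_\theta}(g,2)-Q_{\pi_\theta}(g,1)$, and $\ell(x)=\log\frac{1+2e^x}3$. Gate $g$ is on with probability $\ell'(x_g)$, so $V(g)-V(\bar g)=\ell'(x_g)q_g$. Therefore (2) gives
$$\dot x_g=q_g,\qquad q_g=\rho_g+\sum_{g'<g}W_{gg'}\,\ell'(x_{g'})\,q_{g'}.\tag{3}$$

The marked state $s_0$ is the last gate. For any reward array $R$, let $\Delta(R)=Q^R_{\pi_0}(s_0,2)-Q^R_{\pi_0}(s_0,1)$. Since $V_\star(s_0)\ge\max_aQ_{\pi_0}(s_0,a)$, we have
$$|\Delta(R)|\le2H\|R\|,\qquad\mathcal E(\pi_0)\ge|\Delta(\bar r)|/3.\tag{4}$$

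Equation (2) is a very special differential equation, so a table might have a higher order on MDPs than in general. The next lemma rules this out, and the one after it turns the error into a closed loop.

**Lemma 3** *For every table of order $p$ and every $\gamma$, there is a gate network with $|\rho_g|\le1$ on which one step of length $h$ from $\theta=0$ misses the exact value of $x_{s_0}(h)$ by $\sigma h^{p+1}+\mathcal O(h^{p+2})$, where $\sigma\ne0$.*

**Lemma 4** *For every table of order $p$ and every $\gamma$, there are $c_0>0$ and two gate-network kernels with the following property. For every $h>0$, one of the kernels admits arrays $R^1,R^2,R^3$ with $\|R^i\|\le h$ such that*
$$\Psi_{R^3}\circ\Psi_{R^2}\circ\Psi_{R^1}(0)=0,\qquad|\Delta(R^1+R^2+R^3)|\ge c_0\,h\min\{h,1\}^p.$$

The last lemma applies to arbitrary algorithms.

**Lemma 5** *For every $m$ and $\gamma$, there are $c>0$ and a random two-action MDP with a marked state $s_0$ such that the output $\hat\pi$ of any randomized algorithm making $m$ evaluations satisfies $\mathbb E[V_\star(s_0)-V_{\hat\pi}(s_0)]\ge c$.*

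## 4 Main Results

We first determine the rate of Algorithm 1 for every table.

**Theorem 6** *Fix $\gamma$ and a table of order $p$, and let $\theta_K$ be generated by Algorithm 1. There is $c>0$, depending only on $\gamma$ and the table, for which the following hold.*

*(a) Suppose Assumption 1 holds and $\varepsilon=H^2\log A/K\le1$. The constant step size $\alpha=\varepsilon^{1/(p+1)}/(BH^2)$ gives*
$$\mathcal E(\pi_{\theta_K})\le3BH\Big(\frac{H^2\log A}K\Big)^{p/(p+1)}.$$

*(b) For every $K$ divisible by $3$ and every constant step size, there are three tasks, visited cyclically, with $\mathcal E(\pi_{\theta_K})\ge cK^{-p/(p+1)}$.*

*(c) For every $K\ge6$ and every sequence of step sizes fixed in advance, there are $N=K$ tasks, each visited once, with $\mathcal E(\pi_{\theta_K})\ge cK^{-p/(p+1)}$.*

*The instances in (b) and (c) have three actions and a number of states bounded independently of $K$.*

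**Remark 7** *IPMD has $p=1$, and (a) gives $48H^2\sqrt{\log A/K}$ for its last iterate. Compared with Bai and Doan's bound, this removes $\tau$, the factor $\log K$, and two powers of $H$. The extragradient table ($\beta_{21}=1$, $b=(0,1)$) also has order one, as do $m$ consecutive IPMD steps on the same task. The midpoint table ($\beta_{21}=1/2$, $b=(0,1)$) has order two.*

*For $m=1,\dots,11$, the largest possible orders are $1,2,3,4,4,5,6,6,7,7,8$. The repetitions are Butcher's barriers (Hairer et al., 1993, Section II.5), and Theorem 6 makes them barriers for multi-task learning. We do not claim that the dependence on $H$ in (a) is optimal.*

**Proof** (a) Summing Lemma 2 over the visits and using Assumption 1 gives $\theta_K=\alpha K\bar r+\gamma PU$ with
$$\|L(\theta_K)-U\|\le KH^{-2}\varepsilon=\log A.$$
Lemma 1 bounds the error by $3H\log A/(\alpha K)$, which is the stated quantity.

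(b) Let $\alpha_*=K^{-1/(p+1)}$, so that $K\alpha_*^{p+1}=1$. If $\alpha\le\alpha_*$, take a single gate with on-reward $\alpha_*^p$ in all tasks. At the end $x_{s_0}\le1$, so the gate is off with probability at least $1/(1+2e)>1/7$. The error is at least $\alpha_*^p/7$.

If $\alpha>\alpha_*$, apply Lemma 4 with $h=\alpha$ and take $r^i=R^i/\alpha$. Then $\theta=0$ after every cycle. By (4), the error is at least $c_0\alpha_*^p/9$.

(c) Suppose first that at least $K/2$ step sizes are at most $\alpha_*$. Take a single gate with on-reward $\alpha_*^p$ at those visits and $0$ at the others. As in (b), the error is at least $\alpha_*^p/14$.

Otherwise, list the visits with $\alpha_k>\alpha_*$ in order and form $\lfloor K/6\rfloor$ consecutive triples from this list. All other visits receive zero reward and leave $\theta$ unchanged. Consider a triple with step sizes $\alpha^1,\alpha^2,\alpha^3$. Let $h$ and $\bar h$ be the smallest and largest of them, and put $\delta=1-h/\bar h$. There are two cases.

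- If $\delta\ge c_0\alpha_*^p/(7H)$, use a single gate. Give it on-reward $1$ at the smallest step, $-h/\bar h$ at the largest, and $0$ at the remaining one. Then $\Delta(r^1+r^2+r^3)=\delta$.
- Otherwise, use Lemma 4 and $r^i=R^i/\alpha^i$. Since $\|r^i-R^i/h\|\le\delta$, (4) gives $|\Delta(r^1+r^2+r^3)|\ge c_0\alpha_*^p-6H\delta\ge c_0\alpha_*^p/7$.

In both cases the triple maps $\theta=0$ to itself and has $|\Delta|\ge c_0\alpha_*^p/(7H)$. Only three kernels and two signs of $\Delta$ occur, so at least one sixth of the triples agree in both. Keep these triples and give zero rewards to the rest. Then $\theta_K=0$ and
$$|\Delta(\bar r)|\ge\frac{\lfloor K/6\rfloor}{6K}\cdot\frac{c_0\alpha_*^p}{7H}.$$
The claim follows from (4). ∎

We next allow algorithms with any memory, computation, and randomness. The following method attains the optimal rate. Its second evaluation is chosen to cancel the current residual.

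> **Algorithm 2** IPMD with Residual Correction
>
> **Input:** $\theta=0$, $U=0$, $\alpha=1/(4H^2)$, $\eta=1/(12H)$. For $k=0,\dots,K-1$:
>
> 1. Draw a policy $\nu$ uniformly from the product of simplices. Set $\mu=(1-\eta)\pi_\theta+\eta\nu$ and evaluate $Q=Q^{r_k}_\mu$.
> 2. Let $w(s)=0$ if $Q(s,\cdot)$ is constant, and $w(s)=L(\theta)(s)-U(s)$ otherwise.
> 3. Choose $t>0$ and a policy $\mu'$ with $(\mu'-\mu)Q=tw$ and $\|\mu'(\cdot\mid s)-\mu(\cdot\mid s)\|_1\le\eta$ for all $s$. Evaluate $Q'=Q^{r_k}_{\mu'}$.
> 4. With $D=(Q'-Q)/t$, add $x=\alpha Q+D$ to $\theta$ and $u=\alpha\mu Q+\mu'D+w$ to $U$.

Step 3 is feasible because $\mu$ has full support. For small $t$, it suffices to move mass between a best and a worst action at each state where $w\ne0$.

**Theorem 8**

*(a) Let $N=K$, with each task visited once. For every randomized algorithm with one evaluation per visit, some two-action instance has expected error at least $\gamma/(5\sqrt K)$.*

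*(b) In the same setting, for every randomized algorithm with $m$ evaluations per visit, some two-action instance has expected error at least $c/K$. Here $c>0$ depends only on $m$ and $\gamma$.*

*(c) Under Assumption 1, the final parameter of Algorithm 2 satisfies, with probability one,*
$$\mathcal E(\pi_\theta)\le\frac{4H^3\log A+2H}K.$$

**Remark 9** *The second evaluation doubles the optimal exponent, and no further fixed number of evaluations improves it. The number of states in (a) grows with $K$. Part (c) relies on exact arithmetic, since $t$ may be very small.*

**Proof** (a) Take $n$ states $g$ whose two actions lead to a sink with rewards $\xi_k(g)$ and $-\xi_k(g)$. The $\xi_k(g)$ are independent uniform signs. At $s_0$, a uniformly random action $\omega\in\{1,2\}$ leads to a uniformly chosen $g$, and the other action leads to the sink. All rewards at $s_0$ are independent and uniform on $[-\delta,\delta]$, where $\delta=\gamma/(10\sqrt K)$.

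Compare this with a reference instance in which both actions of $s_0$ lead to the sink. At visit $k$, the answers differ only by a shift of $Q(s_0,\omega)$ by
$$Z_k=\frac\gamma n\sum_g\big(2\pi(1\mid g)-1\big)\xi_k(g).$$
The policy $\pi$ is chosen before $\xi_k$ is seen, so $\mathbb E|Z_k|\le n^{-1/2}$. A shift by $Z_k$ changes the uniform reward distribution by at most $|Z_k|/(2\delta)$ in total variation. Coupling visit by visit, the transcript is within $K/(2\delta\sqrt n)$ of the reference transcript, which is independent of $\omega$. As $n\to\infty$, the expected mass that the output puts on the action other than $\omega$ tends to $1/2$.

Let $\bar\xi=\frac1K\sum_k\xi_k$. The $Q_\star$-gap in favor of $\omega$ is at least $\frac\gamma n\sum_g|\bar\xi(g)|-2\delta$. Khintchine's inequality gives $\mathbb E|\bar\xi(g)|\ge1/\sqrt{2K}$, so this gap exceeds $\gamma/(2\sqrt K)$ with probability tending to one. For large $n$, the expected error therefore exceeds $\gamma/(5\sqrt K)$, and so it does for some fixed instance.

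(b) Let one task be the MDP of Lemma 5, and give all other tasks zero reward. Their evaluations return zero, and averaging divides the error by $K$.

(c) By (1), $D=\gamma P(\mu'D+w)$. Hence $\|D\|\le H\|w\|$ and $x=\alpha r_k+\gamma Pu$. At the end, therefore, $\theta=\alpha K\bar r+\gamma PU$. By Lemma 1, it suffices to prove by induction that $\|L(\theta)-U\|\le\alpha$.

Suppose this holds before a visit. Then $\|D\|\le\alpha H$ and $\|x\|\le2\alpha H$. At a state where $Q(s,\cdot)$ is not constant, $w$ cancels the old residual, and the new one is
$$\big[L(\theta+x)-L(\theta)-\pi_\theta x\big]+\alpha(\pi_\theta-\mu)Q+(\pi_\theta-\mu')D.$$
The bracket lies in $[0,\|x\|^2/2]$, because the second derivative of $L$ is a variance. The absolute value of the new residual is thus at most $2\alpha^2H^2+5\eta\alpha H\le\alpha$.

Now consider a state where $Q(s,\cdot)$ is constant. Each difference $Q^{r_k}_\pi(s,a)-Q^{r_k}_\pi(s,a')$ is rational in $\pi$, so it vanishes either identically or on a null set. Given the past, $\mu$ has a density. Almost surely, then, $Q'(s,\cdot)$ is constant too. It follows that $x(s,a)=u(s)$ for all $a$, and the residual at $s$ is unchanged. ∎

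The barrier of Theorem 6 can also be passed without randomness or division by small numbers. The idea is to let each state change its trial policy at most once per visit.

**Theorem 10** *Under Assumption 1, for every $m\ge1$ there is a deterministic algorithm with $m$ evaluations per visit and error at most $242H^3(\log A+4)K^{-1+2^{-m}}$.*

**Proof** Set
$$\lambda=\tfrac12K^{-2^{-m}},\qquad\alpha=\frac\lambda{121H^2},\qquad\epsilon_j=\frac{\lambda^{2^{j-1}}}{121H}.$$
Then $\epsilon_1=\alpha H$, $\epsilon_{j+1}=121H\epsilon_j^2\le\epsilon_j/2$, and $121\epsilon_m^2\le1/K$.

The algorithm starts from $\theta=0$ and $U=0$. During a visit, write $\pi=\pi_\theta$, and let $\sigma_s$ and $\mathrm{Cov}_s$ denote standard deviation and covariance under $\pi(\cdot\mid s)$. Start with $\mu_1=\pi$, and in round $j$ evaluate $x_j=\alpha Q^{r_k}_{\mu_j}$. For $j<m$, a state $s$ *switches* if its residual is positive, it has not switched in this visit, and $\sigma_s(x_j)\ge10\epsilon_{j+1}$. It then takes
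$$\mu_{j+1}(a\mid s)=\pi(a\mid s)\big(1+x_j(s,a)-(\pi x_j)(s)\big),$$
which is a distribution since $\|x_j\|\le\epsilon_1<1/2$. The other states keep their trial policies. After round $m$, add $x_m$ to $\theta$ and $\mu_mx_m$ to $U$. By (1), at the end $\theta=\alpha K\bar r+\gamma PU$.

With $x_0=0$, we claim that $\|x_j-x_{j-1}\|\le\epsilon_j$. This holds for $j=1$. If it holds for $j$, a state with positive residual that has not switched before round $j$ satisfies
$$\sigma_s(x_j)\le\sigma_s(x_{j-1})+\epsilon_j\le11\epsilon_j.\tag{5}$$
The vector $(\mu_{j+1}-\mu_j)x_j$ equals $\sigma_s(x_j)^2$ at switching states and zero elsewhere. By (1), $\|x_{j+1}-x_j\|\le H(11\epsilon_j)^2=\epsilon_{j+1}$, proving the claim.

Since $e^y\le1+y+\frac34y^2$ for $|y|\le1$, the residual at a state that never switches increases by an amount in $[0,\frac34\sigma_s(x_m)^2]$. If that residual was positive, (5) bounds the increase by $1/K$.

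For a state that switches in round $j$, we have $\|x_m-x_j\|\le2\epsilon_{j+1}$ and so $\sigma_s(x_m)\ge8\epsilon_{j+1}$. The increment of its residual is at most
$$\tfrac34\sigma_s(x_m)^2-\mathrm{Cov}_s(x_j,x_m)\le\sigma_s(x_m)\big(2\epsilon_{j+1}-\tfrac14\sigma_s(x_m)\big)\le0.$$
All increments lie in $[-1,1]$. Nonpositive residuals cannot decrease, and positive ones grow by at most $1/K$ per visit. Every residual therefore stays in $[-1,2]$, and Lemma 1 gives the bound. ∎

## 5 Example

For the simplest tables, the loop of Lemma 4 can be written out. Take two gates with $W_{21}=\gamma$, a small constant step size $\alpha$, and $h=\alpha/2$. Give gate 1 the on-rewards $\frac12,\frac12,-1$ in the three tasks, so that $x_1$ follows $0\to h\to2h\to0$. Using $\ell''(0)=2/9$ and $\ell'''(0)=-2/27$, one cycle moves $x_2$ by the following amount $d$.

| Method | $d/(\gamma h)$ | Leading term of $d$ |
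|---|---|---|
| IPMD | $\ell'(0)+\ell'(h)-2\ell'(2h)$ | $-2\gamma h^2/3$ |
| Extragradient | $\ell'(h)+\ell'(2h)-2\ell'(0)$ | $2\gamma h^2/3$ |
| Midpoint | $\ell'(h/2)+\ell'(3h/2)-2\ell'(h)$ | $-\gamma h^3/54$ |

Now give gate 2 the on-reward $-d/\alpha$ in the third task. This real reward cancels the spurious movement exactly. The policy is uniform after every cycle, although its error is at least $|d|/(9\alpha)$.

## 6 Appendix

### 6.1 Proof of Lemma 1

For any policy $\mu$, the hypothesis gives
$$TV^{\bar r}_\mu-U=(I-\gamma\mu P)^{-1}(\mu\theta-U).$$
The inverse has nonnegative entries and row sums $H$. For an optimal $\mu$, use $\mu\theta\le L(\theta)+\log A$. For $\mu=\pi_\theta$, use $\pi_\theta\theta=L(\theta)+\mathrm{KL}(\pi_\theta\,\|\,\pi_0)\ge L(\theta)$. Subtracting the two resulting bounds proves the lemma. ∎

### 6.2 Proof of Lemma 2

Let $u=\alpha\sum_jb_j\pi_{\theta^j}Q_j$. The identity for $\theta^+-\theta$ follows from (1). The pair $(\theta^+,u)$ is one Runge–Kutta step from $(\theta,0)$ for
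$$\dot\theta=Q^r_{\pi_\theta},\qquad\dot u=\pi_\theta Q^r_{\pi_\theta}.$$
This system conserves $L(\theta)-u$. Hence $d(\alpha)=L(\theta^+)-L(\theta)-u$ is $\mathcal O(\alpha^{p+1})$.

To obtain a uniform constant, we let $\alpha$ be complex. Put $\delta=1/(8H)$. For complex $x$ with $\|x\|\le\delta$, the formula
$$\pi_{\theta+x}(a\mid s)=\frac{\pi_\theta(a\mid s)e^{x(s,a)}}{\sum_{a'}\pi_\theta(a'\mid s)e^{x(s,a')}}$$
gives $\|\pi_{\theta+x}(\cdot\mid s)-\pi_\theta(\cdot\mid s)\|_1\le3\|x\|$. By a Neumann series, $(I-\gamma P\pi_{\theta+x})^{-1}r$ is analytic there and bounded by $2H$.

For $|\alpha|\le1/(BH^2)$, induction on $j$ now shows that all $\theta^j$ and $\theta^+$ lie within $\delta$ of $\theta$. On this disc,
$$d(\alpha)=\int_0^1\sum_j\alpha b_j\big(\pi_{\theta+t(\theta^+-\theta)}-\pi_{\theta^j}\big)Q_j\,dt$$
is analytic and bounded by $6\delta^2\le H^{-2}$. The Schwarz lemma for a zero of order $p+1$, applied to each coordinate, gives the result. ∎

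### 6.3 Proof of Lemma 3

Let $n=p+1$. By Butcher's order conditions (Hairer et al., 1993, Section II.2), a table has order at least $n$ if and only if its elementary weight equals $1/\mathfrak t!$ for every rooted tree $\mathfrak t$ with at most $n$ vertices. Here $\mathfrak t!$ is the tree factorial. So some tree with exactly $n$ vertices violates its condition.

Number its vertices $1,\dots,n$ with children before parents, and consider
$$\dot y_v=f_v(y):=\epsilon_v\prod_{u\text{ child of }v}y_u,\qquad y(0)=0.$$
We take $\epsilon_1=1$ and choose the other $\epsilon_v>0$ below. The numerical value of $y_n(h)$ is $h^n\prod_v\epsilon_v$ times the elementary weight. The exact value is $h^n\prod_v\epsilon_v/\mathfrak t!$. They therefore differ by $\sigma h^n$ with $\sigma\ne0$. We approximate this system by one of the form (3).

*Step 1: each equation is a total derivative.* The system is triangular, so its flow $\phi_t(y)$ is polynomial in $(t,y)$. Vertex 1 is a leaf, so $f_1=1$. For $v\ge2$, define
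$$G_v(y)=\int_{-y_1}^0f_v(\phi_t(y))\,dt.$$
This is a polynomial in $y_1,\dots,y_{v-1}$ with $G_v(0)=0$. Since $G_v(\phi_s(y))=\int_{-y_1}^sf_v(\phi_t(y))\,dt$, differentiation at $s=0$ gives
$$\sum_{u<v}(\partial_uG_v)f_u=f_v.\tag{6}$$

*Step 2: approximation by the function $\ell$.* With $z=2e^x$, induction on $i\ge1$ gives $\ell^{(i)}(x)=zS_i(z)/(1+z)^i$, where $S_i$ is an integer polynomial with $S_i(0)=1$. Then $S_i(2)$ is odd, so $\ell^{(i)}(0)\ne0$.

We use a standard argument from neural network approximation (cf. Leshno et al., 1993). By a Vandermonde determinant, the degree-$n$ Taylor polynomials of $\ell(\frac jn\langle w,y\rangle)$, $1\le j\le n$, span the powers $\langle w,y\rangle^i$, $1\le i\le n$. Powers of linear forms span all homogeneous polynomials. Hence there is a finite sum
$$\tilde G_v(y)=\sum_jc_{vj}\,\ell(\langle w_{vj},y\rangle)=G_v(y)+\mathcal O(\|y\|^{n+1}),$$
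where $\|w_{vj}\|\le1$ and $w_{vj}$ is supported on the first $v-1$ coordinates. Once $\epsilon_1,\dots,\epsilon_{v-1}$ are fixed, $G_v$ is proportional to $\epsilon_v$. Choose $\epsilon_v$ so small that $\sum_j|c_{vj}|\le\gamma/n$.

Define $\tilde f_1=1$ and, recursively,
$$\tilde f_v=\sum_{u<v}(\partial_u\tilde G_v)\tilde f_u=\sum_jc_{vj}\,\ell'(\langle w_{vj},y\rangle)\langle w_{vj},\tilde f\rangle.$$
By (6) and induction, $\tilde f=f+\mathcal O(\|y\|^n)$. Replacing $f$ by $\tilde f$ changes both the exact and the numerical solution at time $h$ by $\mathcal O(h^{n+1})$.

*Step 3: the network.* Make a gate $g$ for each pair $(v,j)$, ordered by $v$. Add a last gate $s_0$ whose vector $w_{s_0}$ is the $n$-th unit vector. The quantities $x_g=\langle w_g,y\rangle$ and $q_g=\langle w_g,\tilde f(y)\rangle$ satisfy (3) with
$$\rho_g=(w_g)_1,\qquad W_{g,(u,j)}=(w_g)_u\,c_{uj}.$$
This $W$ is strictly lower triangular with absolute row sums at most $\gamma$. The linear map $y\mapsto x$ carries exact solutions to exact solutions and Runge–Kutta steps to Runge–Kutta steps. Since $x_{s_0}=y_n$, the lemma follows. ∎

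### 6.4 Proof of Lemma 4

It is enough to find loops with $\|R^i\|=\mathcal O(h)$ for all small $h$ and all large $h$. Rescaling $h$ by a constant then gives $\|R^i\|\le h$. The remaining compact range of $h$ is covered by one fixed small loop, after decreasing $c_0$.

*Small $h$.* Take the network of Lemma 3, with reward $r$, and let $\varphi_t$ be the flow of (2). For $t$ of either sign and $\theta$ near zero,
$$\Psi_{tr}(\theta)=\varphi_t(\theta)+t^{p+1}C(\theta)+\mathcal O(|t|^{p+2}),$$
where $C$ is smooth and $C(0)(s_0,2)-C(0)(s_0,1)=\sigma$. Take steps of lengths $h,h,-2h$ from zero, and call the last two points $\theta_2$ and $\theta_3$. The exact flows compose to the identity and have Jacobians $I+\mathcal O(h)$. Therefore
$$\theta_3=\zeta h^{p+1}C(0)+\mathcal O(h^{p+2}),\qquad\zeta=2+(-2)^{p+1}\ne0.$$

At $(\theta,R)=(0,0)$, the derivative of $\Psi_R(\theta)$ in $R$ is the invertible matrix $J=(I-\gamma P\pi_0)^{-1}$. Near the origin, $\Psi_R(\theta)=\theta'$ thus has a unique smooth solution $R=\mathcal R(\theta,\theta')$. Set $R^1=R^2=hr$ and $R^3=\mathcal R(\theta_2,0)$, which closes the loop. Since $\mathcal R(\theta_2,\theta_3)=-2hr$,
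$$R^1+R^2+R^3=-\zeta h^{p+1}J^{-1}C(0)+\mathcal O(h^{p+2}).$$
As $Q^R_{\pi_0}=JR$, we obtain $\Delta(R^1+R^2+R^3)=-\zeta\sigma h^{p+1}+\mathcal O(h^{p+2})$.

*Large $h$.* Take two gates with $W_{21}=\gamma$, at first with no reward at gate 2. Let $\beta_j=\sum_l\beta_{jl}$. Let $\chi(\xi)=\lim_{h\to\infty}\ell'(h\xi)$, which equals $0$, $2/3$, or $1$ according as $\xi$ is negative, zero, or positive. A step that moves $x_1$ from $h\xi$ to $h\xi'$ moves $x_2$ by $\gamma h(F(\xi,\xi')+o(1))$, where
$$F(\xi,\xi')=(\xi'-\xi)\sum_jb_j\,\chi\big(\xi+\beta_j(\xi'-\xi)\big).$$

We claim that $F(0,\xi)+F(\xi,\xi')+F(\xi',0)\ne0$ for some $\xi,\xi'$. The first and last terms are positively homogeneous functions of degree one in a single variable, so they are continuous. If the sum always vanished, $F$ would be continuous. But $F(-t,1-t)=\sum_jb_j\chi(\beta_j-t)$ takes finitely many values, including $1$ and $0$. This proves the claim.

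For such a pair, choose the rewards at gate 1 so that $x_1$ follows $0\to h\xi\to h\xi'\to0$. These rewards sum to zero, and $x_2$ moves by some $d$ with $|d|=\Theta(h)$. Adding the on-reward $-d$ at gate 2 to $R^3$ closes the loop and gives $\Delta(R^1+R^2+R^3)=-d$. ∎

### 6.5 Proof of Lemma 5

In this proof, $|\cdot|$ and distances are Euclidean. Let $n=m+3$ and $\delta=\gamma/(2n)$. The random MDP $\mathcal M_j$ has layers $0,\dots,j$ of $n$ states each. Layer 0 is absorbing with zero reward.

Every other state $g$ has an independent vector $u_g=(\rho_g,w_g)\in\mathbb R\times\mathbb R^n$, uniform in the centered ball of radius $\delta$. Action 1 has reward $0$ and moves to each state $g'$ of the layer below with probability $\delta/\gamma$. Action 2 has reward $\rho_g$ and moves to $g'$ with probability $(\delta+w_{gg'})/\gamma$. All remaining probability goes to layer 0.

Let $z^j_\pi=(1,V_\pi|_{\text{layer }j})$, whose norm is at most $Z=H\sqrt{n+1}$. For $g$ in layer $j+1$, the value $Q_\pi(g,1)$ does not depend on $g$ or $u_g$, and
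$$Q_\pi(g,2)-Q_\pi(g,1)=\langle u_g,z^j_\pi\rangle.\tag{7}$$
We prove the following statement for $0\le j\le m$.

$(\mathrm S_j)$ *There is $\epsilon_j>0$ such that, for every algorithm evaluating $\pi^1,\dots,\pi^j$ on $\mathcal M_j$, the distance from $z^j_\star$ to the span of $z^j_{\pi^1},\dots,z^j_{\pi^j}$ is at least $\epsilon_j$ with probability at least $\epsilon_j$.*

Statement $(\mathrm S_0)$ holds with $\epsilon_0=1$. All constants below are independent of the algorithm, so we may fix its random seed.

*Conditioning.* Assume $(\mathrm S_j)$. Consider an algorithm on $\mathcal M_{j+1}$ that makes $j$ evaluations and then names a policy $\pi^{j+1}$. Let $d$ be the distance in $(\mathrm S_j)$. When $d>0$, write the component of $z^j_\star$ orthogonal to the span as $d\,\mathbf e$, with $|\mathbf e|=1$. For $g$ in the top layer, put
$$t_g=\langle u_g,z^j_\star\rangle/d,\qquad v_g=u_g-t_g\mathbf e.$$
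Let $G$ be the event that $d\ge\epsilon_j$ and all $|v_g|\le\delta/2$.

For each fixed top layer, the evaluations form an algorithm on $\mathcal M_j$, so $d\ge\epsilon_j$ has conditional probability at least $\epsilon_j$. If, in addition, all top vectors satisfy $|u_g|\le\delta/(2+2Z/\epsilon_j)$, then $G$ holds. Hence $\mathbb P(G)\ge\epsilon'$ for a constant $\epsilon'>0$.

Condition on $\mathcal M_j$ and the $j$ answers. This fixes $d$, $\mathbf e$, and $\pi^{j+1}$. By (7), each answer reveals one linear functional of each top $u_g$, and that functional is determined by $\mathcal M_j$ and the earlier answers. The $u_g$ are therefore independent and uniform on slices of the ball, and these slices are parallel to $\mathbf e$.

Condition also on the $v_g$. The $t_g$ are now independent and uniform on intervals of length at most $2\delta$. On $G$, these intervals contain $[-\delta/2,\delta/2]$. So there is an event $G'$ of probability at least $2^{-n}\epsilon'$ on which $d\ge\epsilon_j$ and the vector $t$ is conditionally uniform on $[-\delta/2,\delta/2]^n$.

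*Induction step.* Let $j<m$ and work on $G'$. On the top layer:

- the values of $\pi^1,\dots,\pi^j$ are fixed;
- the values of $\pi^{j+1}$ are $y+Mt$, for a fixed vector $y$ and matrix $M$;
- the optimal values are $d\,t_+$ plus a multiple of $\mathbf 1$, where $t_+$ is the coordinatewise positive part.

Since $n\ge j+4$, there is a $2\times n$ matrix $\Pi$ with orthonormal rows that annihilates $\mathbf 1$, $y$, and the $j$ fixed value vectors. The distance in $(\mathrm S_{j+1})$ is at least $d\cdot\mathrm{dist}(\Pi t_+,\mathbb R\,\Pi Mt)$. The subspace $\mathbb R\,\Pi Mt$ is the same for $t$ and $-t$, and $|t|\le1$. The distances at $t$ and $-t$ thus sum to at least
$$d\,\big|\det\big(\Pi t_+,\Pi(-t)_+\big)\big|.$$

The matrix $\Pi$ has two independent columns. The determinant is nonzero when $t$ is supported on those two coordinates with opposite signs, so its mean absolute value over the cube is positive. This mean is continuous in $\Pi$. By compactness, it is bounded below uniformly in $\Pi$.

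The expected distance in $(\mathrm S_{j+1})$ is therefore at least a positive constant. Since the distance is at most $Z$, statement $(\mathrm S_{j+1})$ follows.

*Conclusion.* Apply the conditioning with $j=m$ and $\pi^{m+1}=\hat\pi$. Let $s_0$ be a fixed top state of $\mathcal M_{m+1}$. On $G'$, its optimal action gap $d\,t_{s_0}$ is symmetric while $\hat\pi$ is fixed. The conditional expected loss at $s_0$ is at least $d\,\mathbb E(t_{s_0})_+=d\delta/8$. The lemma holds with $c=2^{-n}\epsilon'\epsilon_m\delta/8$. ∎
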